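\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Proof of the Corrected LQ Theorem for Discrete-Time Systems with Colored Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Li, Xu and Zhang gives the solvability condition, optimal feedback, optimal cost and costate for finite-horizon linear quadratic control with colored multiplicative noise and positive semi-definite weights. As printed it is false, because its Riccati equation lacks a conditional expectation. We give a counterexample, restore the conditional expectation, and derive all four assertions from two linear identities, using neither the maximum principle nor the principle of optimality. The driving noise has conditional mean zero and constant conditional variance, all non-anticipating controls are admissible, and the control weight may be singular. The theorem for one-step input delay, with its notation corrected, follows as a special case.
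\end{abstract}

\section{INTRODUCTION}

Linear quadratic (LQ) control goes back to Kalman \cite{Kal}. Wonham \cite{Won} extended it to multiplicative noise and Bismut \cite{Bis} to random coefficients. In discrete time the white noise case is well understood. For example, \cite{ACZ} treats singular and indefinite weights by a Riccati equation with a pseudoinverse, while \cite{ZLXF} and \cite{Ni} allow delays.

Li, Xu and Zhang \cite{LXZ} considered the system
\begin{align}
x_{k+1}={}&(A_0+A_1\omega_k)x_k\nonumber\\
&+(B_0+B_1\omega_k+B_2\omega_{k-1})u_{k-d} \label{sysd}
\end{align}
with $d=0$ or $d=1$. The noise is called colored because consecutive input matrices share a noise variable. Their main theorem concerns $d=0$. Its proof invokes the maximum principle, solves the resulting forward and backward equations by an induction over restarted control problems, and then proves sufficiency by a separate completion of squares. The theorem for $d=1$ is stated without proof. According to the account in \cite{LLS}, the sequel \cite{LXZ2}, which we have not consulted, also proceeds through forward and backward equations. Discrete-time Riccati equations with random coefficients are derived by the maximum principle in \cite{WLM}. That work assumes bounded coefficients and uniformly positive control weights, and neither assumption is made here.

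This paper does three things. Firstly, it shows that Theorem 1 of \cite{LXZ} cannot be proved as printed. The matrix $P_{k+1}$ depends on $\omega_k$ but is treated there as known before $\omega_k$ is observed, and each of the four assertions can fail (Example 1). Secondly, it proves all four assertions, for the same problem, once the Riccati equation is corrected. Finally, it obtains the theorem for $d=1$ from the theorem for $d=0$.

The simplification is to insert the candidate costate $P_kx_k$ into the costate and equilibrium equations along an \emph{arbitrary} control. The errors in both equations are linear in a single vector $\Upsilon_kv_k$. Pairing the two equations with the state and the control shows that the excess cost is $\sum_kE[v_k'\Upsilon_kv_k]$. Thus one linear computation gives necessity, sufficiency, the cost and the costate. In contrast with \cite{LXZ}, the equations of the maximum principle come out as a conclusion, and no separate verification is needed. In contrast with dynamic programming \cite{Ber}, no problem starting at a later time is solved, and the costate needs no further argument.

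The individual tools are known. The matrix fact reproved in Lemma 1 is due to Albert \cite{Alb}. The formula for the excess cost is the classical completion-of-squares identity, used with a pseudoinverse for white noise in \cite{ACZ}. The substitution $u\mapsto v$ appears in \cite{Ni} as control shifting. These two papers, which have deterministic coefficient matrices, are the closest to ours in method. Enlarging the state to remove a delay is standard \cite{Ber}.

Section II treats $d=0$, Section III treats $d=1$, and Section IV concludes.

\emph{Notations:} A prime denotes the transpose, and $X>0$ ($X\ge0$) means that the symmetric matrix $X$ is positive definite (semi-definite). Its pseudoinverse $X^\dagger=\lim_{\varepsilon\downarrow0}(X^2+\varepsilon I)^{-1}X$ is a Borel function of $X$, and $XX^\dagger$ is the orthogonal projector onto the range of $X$. We fix a filtration $\{\F_k\}_{k\ge-1}$ and write $E_k=E[\,\cdot\,|\F_{k-1}]$. As usual, $E_kY$ is defined if $Y\ge0$ or $E_k|Y|<\infty$, and finite $\F_{k-1}$-measurable factors can be taken out of it. Relations between random variables, including uniqueness, hold almost surely.

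\section{Delay-free Case}

Let $\omega_k$, $k\ge-1$, be scalar, square integrable and $\F_k$-measurable, with
\begin{equation}
E_k\omega_k=0,\qquad E_k\omega_k^2=\sigma^2\qquad(k\ge0). \label{noise}
\end{equation}
This is the white noise property used in the computations of \cite{LXZ}. Let $x_0$ be square integrable and $\F_{-1}$-measurable. The natural filtration with trivial $\F_{-1}$, as in \cite{LXZ}, is the case in which $x_0$ and $\omega_{-1}$ are given constants. The system is
\begin{gather}
x_{k+1}=\bA_kx_k+\bB_ku_k, \label{sys}\\
\bA_k=A_0+A_1\omega_k,\quad \bB_k=B_0+B_1\omega_k+B_2\omega_{k-1},\nonumber
\end{gather}
with constant matrices $A_i,B_i$. For constant $Q,R,P_{N+1}\ge0$, the cost is
\begin{align}
J_N=E\Big[&\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)\nonumber\\
&+x_{N+1}'P_{N+1}x_{N+1}\Big]\in[0,\infty]. \label{cost}
\end{align}
Call $u=(u_0,\dots,u_N)$ \emph{admissible} if each $u_k$ is $\F_{k-1}$-measurable. Then $x_k$ is $\F_{k-1}$-measurable as well.

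\textbf{Problem 1:} Minimize (\ref{cost}) along (\ref{sys}) over all admissible $u$.

The \emph{costate} is defined by the backward recursion
\begin{equation}
\lambda_{k-1}=Qx_k+E_k[\bA_k'\lambda_k],\quad\lambda_N=P_{N+1}x_{N+1}, \label{costate}
\end{equation}
and the \emph{equilibrium condition}, which we do not assume, is
\begin{equation}
0=Ru_k+E_k[\bB_k'\lambda_k]. \label{equil}
\end{equation}
The corrected Riccati equation is, for $k=N,\dots,0$,
\begin{align}
L_k&=Q+E_k[\bA_k'P_{k+1}\bA_k],\nonumber\\
M_k&=E_k[\bB_k'P_{k+1}\bA_k],\label{blocks}\\
\Upsilon_k&=R+E_k[\bB_k'P_{k+1}\bB_k],\nonumber\\
P_k&=L_k-M_k'K_k,\qquad K_k=\Upsilon_k^\dagger M_k.\label{ric}
\end{align}

\textbf{Lemma 1:} These matrices are well defined and $\F_{k-1}$-measurable, $P_k$ is bounded, $P_k\ge0$, and $M_k=\Upsilon_kK_k$.

\textbf{Proof:} Suppose $0\le P_{k+1}\le cI$ for a constant $c$, as holds for $k=N$. Since $\bA_k$ and $\bB_k$ are square integrable, (\ref{blocks}) is defined, and
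\[
H=\begin{bmatrix}L_k&M_k'\\M_k&\Upsilon_k\end{bmatrix}\ge\diag(Q,R)\ge0.
\]
If $\Upsilon_k\eta=0$, the quadratic form of $H$ vanishes at $(0,\eta)$. Hence $H$ annihilates this vector, and $M_k'\eta=0$. The range of $M_k$ therefore lies in that of $\Upsilon_k$, which means $M_k=\Upsilon_kK_k$. It follows that $P_k=[I,-K_k']\,H\,[I,-K_k']'\ge0$. Finally, $P_k\le L_k\le Q+c(A_0'A_0+\sigma^2A_1'A_1)$ by (\ref{noise}). \hfill$\blacksquare$

\textbf{Remark 1:} Put $\bar B_k=B_0+B_2\omega_{k-1}$. If $P_{k+1}$ is $\F_{k-1}$-measurable, then (\ref{blocks}) reduces to
\begin{align}
L_k&=Q+A_0'P_{k+1}A_0+\sigma^2A_1'P_{k+1}A_1,\nonumber\\
M_k&=\bar B_k'P_{k+1}A_0+\sigma^2B_1'P_{k+1}A_1,\label{printed}\\
\Upsilon_k&=R+\bar B_k'P_{k+1}\bar B_k+\sigma^2B_1'P_{k+1}B_1.\nonumber
\end{align}
These are the formulas printed in \cite{LXZ}. They are valid for $k=N$. They are valid for all $k$ when $B_2=0$, since every $P_k$ is then deterministic. In general $P_{k+1}$ depends on $\omega_k$, and (\ref{blocks}) involves the three moments $E_k[\omega_k^jP_{k+1}]$, $j=0,1,2$. If each $\omega_k$ is independent of $\F_{k-1}$, backward induction shows that $P_{k+1}$ is a function of $\omega_k$ alone, so these moments are constants that can be computed off line.

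We can now state and prove the main theorem.

\textbf{Theorem 1:} Assume (\ref{noise}) and $Q,R,P_{N+1}\ge0$, and define $P_k,M_k,\Upsilon_k$ by (\ref{blocks})--(\ref{ric}). For any given $x_0$, Problem 1 has exactly one solution if and only if $\Upsilon_k>0$ for $k=0,\dots,N$. The solution is then
\begin{equation}
u_k=-\Upsilon_k^{-1}M_kx_k. \label{feedback}
\end{equation}
It satisfies (\ref{equil}), and its cost and costate are
\begin{equation}
J_N^*=E[x_0'P_0x_0],\qquad\lambda_{k-1}=P_kx_k. \label{value}
\end{equation}

\textbf{Proof:} For any admissible $u$, put $v_k=u_k+K_kx_k$. The map $u\mapsto v$ is a bijection of the admissible sequences: its inverse is to run (\ref{sys}) with $u_k=v_k-K_kx_k$. We have
\begin{align}
Qx_k+E_k[\bA_k'P_{k+1}x_{k+1}]&=P_kx_k+K_k'\Upsilon_kv_k,\label{one}\\
Ru_k+E_k[\bB_k'P_{k+1}x_{k+1}]&=\Upsilon_kv_k.\label{two}
\end{align}
Indeed, the left sides are $L_kx_k+M_k'u_k$ and $M_kx_k+\Upsilon_ku_k$, where $L_k=P_k+M_k'K_k$ and $M_k=\Upsilon_kK_k$.

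Multiply (\ref{one}) by $x_k'$ and (\ref{two}) by $u_k'$, and add:
\begin{align}
&x_k'Qx_k+u_k'Ru_k+E_k[x_{k+1}'P_{k+1}x_{k+1}]\nonumber\\
&\qquad=x_k'P_kx_k+v_k'\Upsilon_kv_k. \label{step}
\end{align}
Take expectations and substitute into (\ref{cost}) for $k=N,\dots,0$ in turn. All terms are nonnegative and nothing is subtracted, so infinite values do no harm. The result is
\[
J_N=E[x_0'P_0x_0]+\sum_{k=0}^NE[v_k'\Upsilon_kv_k].
\]
The first term is finite and $v$ is free. Hence the minimum is $E[x_0'P_0x_0]$, and
\begin{equation}
u\text{ is optimal}\iff\Upsilon_kv_k=0\text{ for all }k. \label{opt}
\end{equation}

\emph{``Necessity'':} If $\Upsilon_j$ is singular with positive probability, some column of $I-\Upsilon_j\Upsilon_j^\dagger$ is nonzero with positive probability. Take this column as $v_j$, and $v_k=0$ for $k\ne j$. By (\ref{opt}), this $v$ and $v=0$ give two different solutions.

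\emph{``Sufficiency'':} If every $\Upsilon_k>0$, then (\ref{opt}) holds only for $v=0$, which is (\ref{feedback}). For $v=0$, (\ref{one}) and (\ref{two}) are exactly (\ref{costate}) and (\ref{equil}) with $\lambda_{k-1}=P_kx_k$. \hfill$\blacksquare$

The rest of this section is not needed for the proof. It explains why the theorem is stated as it is.

\textbf{Example 1:} Each assertion of \cite[Theorem 1]{LXZ} can fail if (\ref{printed}) is used in place of (\ref{blocks}). Let $N=1$, let $\omega_0,\omega_1$ be independent fair signs with their natural filtration, and take
\begin{gather*}
A_0=P_2=I,\quad B_0=(1,0)',\quad B_2=x_0=(0,1)',\\
A_1=0,\quad B_1=0,\quad Q=0,\quad R=0.
\end{gather*}
Both recursions give $\Upsilon_1=2$ and
\[
P_1=\frac12\begin{bmatrix}1&-\omega_0\\-\omega_0&1\end{bmatrix}.
\]
Since $E_0P_1=I/2$, (\ref{blocks}) gives $\Upsilon_0=(1+\omega_{-1}^2)/2$, so the solution is unique for every constant $\omega_{-1}$. Formula (\ref{printed}) gives $(1-\omega_{-1}\omega_0)^2/2$ instead. For $\omega_{-1}=1$ this vanishes with probability $1/2$, so the printed solvability condition is not necessary.

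For $\omega_{-1}=0$ the printed condition holds. The printed formulas then give $u_0=\omega_0$, which is not admissible, and $P_0=0$, which predicts $J_1^*=0$ and $\lambda_{-1}=0$. But
\[
|x_2|^2=(u_0+u_1)^2+(\omega_0+u_1)^2\ge\tfrac12(u_0-\omega_0)^2,
\]
so $J_1\ge(1+u_0^2)/2$. The minimum is $1/2$, attained at $u_0=0$, $u_1=-\omega_0/2$, and $\lambda_{-1}=Ex_2=(0,1/2)'$.

\textbf{Remark 2:} As in \cite{LXZ}, controls are only required to be measurable. If $R>0$, every control of finite cost is square integrable, so requiring this changes nothing. For singular $R$ it could exclude the optimal control. For instance, take a scalar system with independent standard Gaussian noise, $N=1$, $A_0=A_1=B_0=B_2=Q=P_2=x_0=1$ and $B_1=R=\omega_{-1}=0$. Then $\Upsilon_0=2$, $\Upsilon_1=(1+\omega_0)^2$, and the solution is $u_0=-1$, $u_1=-\omega_0/(1+\omega_0)$. The costate in (\ref{value}) is always square integrable, because $P_k$ is bounded and (\ref{step}) with $v=0$ gives $E[x_k'P_kx_k]\le J_N^*$.

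\section{One-step Delay Case}

Keep the assumptions of Section II, let $u_{-1}$ be a given constant, and consider
\begin{equation}
x_{k+1}=\bA_kx_k+\bB_ku_{k-1} \label{dsys}
\end{equation}
with the cost
\begin{align}
J_N=E\Big[&\sum_{k=0}^Nx_k'Qx_k+\sum_{k=0}^{N-1}u_k'Ru_k\nonumber\\
&+x_{N+1}'P_{N+1}x_{N+1}\Big]. \label{dcost}
\end{align}

\textbf{Problem 2:} Minimize (\ref{dcost}) along (\ref{dsys}) over all admissible $(u_0,\dots,u_{N-1})$.

The costate is again defined by (\ref{costate}). In this section $P_k$ denotes the deterministic matrix given by the recursion
\begin{align*}
P_k={}&Q+A_0'P_{k+1}A_0+\sigma^2A_1'P_{k+1}A_1\\
&-(T^0_{k+1})'R_{k+1}^\dagger T^0_{k+1},\\
F_k={}&B_0'P_{k+1}A_0+\sigma^2B_1'P_{k+1}A_1\\
&-(T^1_{k+1})'R_{k+1}^\dagger T^0_{k+1},\\
G_k={}&B_2'(P_{k+1}A_0-F_{k+1}'R_{k+1}^\dagger T^0_{k+1}),\\
R_k={}&R+B_0'P_{k+1}B_0+\sigma^2B_1'P_{k+1}B_1\\
&-(T^1_{k+1})'R_{k+1}^\dagger T^1_{k+1}\\
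&+\sigma^2B_2'(P_{k+1}-F_{k+1}'R_{k+1}^\dagger F_{k+1})B_2,
\end{align*}
where
\[
T^0_k=F_kA_0+\sigma^2G_kA_1,\quad T^1_k=F_kB_0+\sigma^2G_kB_1.
\]
The terminal values are $P_{N+1}$, $F_{N+1}=G_{N+1}=0$ and $R_{N+1}=R+I$. This is the recursion of \cite[Theorem 2]{LXZ}, with its terminal values supplied and its $\sigma$ read as the variance $\sigma^2$. The matrix called $M_k$ in the costate formula of that theorem must be read as $G_k$.

\textbf{Theorem 2:} Assume (\ref{noise}) and $Q,R,P_{N+1}\ge0$. Problem 2 has exactly one solution if and only if $R_k>0$ for $k=1,\dots,N$. The solution and its costate are then
\begin{align}
u_k={}&-R_{k+1}^{-1}\big[T^0_{k+1}x_k\nonumber\\
&\quad+(T^1_{k+1}+F_{k+1}B_2\omega_{k-1})u_{k-1}\big],\label{dfeedback}\\
\lambda_{k-1}={}&P_kx_k+(F_k+G_k\omega_{k-1})'u_{k-1}.\label{dcostate}
\end{align}
For $k\ge1$, substituting (\ref{dfeedback}) for $u_{k-1}$ puts (\ref{dcostate}) in the form used in \cite{LXZ}.

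\textbf{Proof:} Let $z_k$ be the column vector with blocks $x_k$, $u_{k-1}$ and $\omega_{k-1}u_{k-1}$. With $C_0=[A_0,B_0,B_2]$ and $C_1=[A_1,B_1,0]$,
\begin{equation}
z_{k+1}=\begin{bmatrix}C_0+\omega_kC_1\\0\\0\end{bmatrix}z_k
+\begin{bmatrix}0\\I\\\omega_kI\end{bmatrix}u_k. \label{aug}
\end{equation}
This is a system of the form (\ref{sys}) with no $\omega_{k-1}$ term. Give it the state weight $\hat Q=\diag(Q,0,0)$, the control weight $R$ and the terminal weight $\hat P_{N+1}=\diag(P_{N+1},I,0)$. Its cost is (\ref{dcost}) plus $E[u_N'(R+I)u_N]$. Its minimizers are therefore those of Problem 2, extended by $u_N=0$.

Mark the matrices (\ref{blocks})--(\ref{ric}) of this problem with hats. They are deterministic by Remark 1. We claim that the blocks of $\hat P_k$ satisfy
\begin{gather*}
\hat P_k^{11}=P_k,\quad\hat P_k^{21}=F_k,\quad\hat P_k^{31}=G_k,\\
R+\hat P_k^{22}+\sigma^2\hat P_k^{33}=R_k.
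\end{gather*}
This holds at $N+1$. If it holds at $k+1$, then
\begin{align*}
\hat\Upsilon_k&=R_{k+1},\\
\hat M_k&=F_{k+1}C_0+\sigma^2G_{k+1}C_1\\
&=[T^0_{k+1},\,T^1_{k+1},\,F_{k+1}B_2],\\
\hat P_k&=\hat Q+C_0'P_{k+1}C_0+\sigma^2C_1'P_{k+1}C_1\\
&\quad-\hat M_k'R_{k+1}^\dagger\hat M_k,
\end{align*}
and the blocks of the last equation give the claim at $k$.

Since $R_{N+1}>0$, Theorem 1 now yields the solvability condition and (\ref{dfeedback}). The first block column of the state matrix in (\ref{aug}) consists of $\bA_k,0,0$. Hence the first block of the enlarged costate $\hat P_kz_k$ satisfies (\ref{costate}), and this block is (\ref{dcostate}). \hfill$\blacksquare$

\section{CONCLUSIONS}

The delay-free theorem of \cite{LXZ} holds for all positive semi-definite weights, under (\ref{noise}), once $P_{k+1}$ is kept inside the conditional expectation. Without this correction it can fail. The solvability condition, feedback, cost and costate all follow from the linear identities (\ref{one}) and (\ref{two}). The one-step delay problem is a white noise instance of the same theorem, which explains why its Riccati equation is deterministic and needs no such correction.

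\begin{thebibliography}{99}

\bibitem{Kal} R. E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, pp. 102--119, 1960.

\bibitem{Won} W. M. Wonham, ``On a matrix Riccati equation of stochastic control,'' \emph{SIAM J. Control}, vol. 6, pp. 681--697, 1968.

\bibitem{Bis} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol. 14, pp. 419--444, 1976.

\bibitem{ACZ} M. Ait Rami, X. Chen and X. Y. Zhou, ``Discrete-time indefinite LQ control with state and control dependent noises,'' \emph{J. Global Optim.}, vol. 23, pp. 245--265, 2002.

\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Automat. Control}, vol. 60, pp. 2599--2613, 2015.

\bibitem{Ni} Y.-H. Ni, C. K.-F. Yiu, H. Zhang and J.-F. Zhang, ``Delayed optimal control of stochastic LQ problem,'' arXiv:1703.01927, 2017.

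\bibitem{LXZ} H. Li, J. Xu and H. Zhang, ``Optimal control problem for discrete-time systems with colored multiplicative noise,'' in \emph{Proc. 15th IEEE Int. Conf. Control and Automation}, 2019; arXiv:1907.12252.

\bibitem{LLS} J. Li, J. Lu and W. Su, ``Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise,'' arXiv:2109.01358, 2021.

\bibitem{LXZ2} H. Li, J. Xu and H. Zhang, ``Linear quadratic regulation for discrete-time systems with input delay and colored multiplicative noise,'' \emph{Systems Control Lett.}, vol. 143, 2020.

\bibitem{WLM} Y. Wu, X. Li and Q. Meng, ``Discrete-time LQ stochastic two-person nonzero-sum difference games with random coefficients: Open-loop Nash equilibrium,'' arXiv:2410.01741, 2024.

\bibitem{Ber} D. P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol. I, 3rd ed. Athena Scientific, 2005.

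\bibitem{Alb} A. Albert, ``Conditions for positive and nonnegative definiteness in terms of pseudoinverses,'' \emph{SIAM J. Appl. Math.}, vol. 17, pp. 434--440, 1969.

\end{thebibliography}

\end{document}
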